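# Credal Kernel Embeddings and Their Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Credal two-sample tests compare convex hulls of distributions through the Hausdorff distance induced by the maximum mean discrepancy (MMD). We ask whether this distance, like the MMD itself, can be read off from a Hilbert space embedding. We construct one explicit embedding of all finitely generated credal sets. It extends the kernel mean embedding and preserves the distance between sets with $r$ sources up to a factor $O(r\min\{r,m\})$, where $m\le\infty$ is the number of outcomes. Conversely, every embedding loses a factor of at least $r-2$ as soon as $m\ge3$. The optimal distortion is therefore $\Theta(r)$ on every finite sample space with at least three outcomes, and it is at most quadratic in general. As an application, two sites can test equality of their credal sets at the rate $n^{-1/2}$ by each sending a constant number of bits. This is impossible for the other three credal hypotheses.

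## 1 Introduction

Evidence about a population often comes from several sources, with no agreed way to weigh them. The convex hull of the source distributions, a finitely generated *credal set*, records this partial ignorance (Walley, 1991). Chau et al. (2024) showed how to compare two such sets from samples. They quantify departure from equality by the Hausdorff distance induced by the MMD.

The MMD is the distance between two vectors, each computed from one distribution alone. This is why distributions can serve as inputs to kernel algorithms (Muandet et al., 2017). The credal distance, by contrast, is a max–min over mixture weights that involves both sets at once.

Does a credal set also have a vector that represents it faithfully? Suppose that two countries each hold data from several hospitals and must summarise them separately. Listing the mean embeddings of the hospitals will not do, because different lists generate the same credal set. Listing the extreme points also fails, because an arbitrarily small change of the set can create a new extreme point far from all the old ones.

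**Our contributions.** We show that a faithful representation exists, and we quantify its cost. Let $D_r$ be the least distortion with which credal sets with at most $r$ sources embed in a Hilbert space. Table 1 gives our bounds, which hold for every kernel satisfying Assumption 1 below. We also show that a faithful embedding must be infinite-dimensional and cannot respect mixtures. Finally, we derive an equality test with constant communication.

*Table 1: Bounds on the optimal distortion. With two outcomes, credal sets are intervals and their endpoints give distortion $\sqrt2$.*

| Number of outcomes | Lower bound | Upper bound |
|---|---|---|
| $3\le m<\infty$ | $r-2$ | $2^{19}\,m\,r$ |
| $m=\infty$ | $r-2$ | $2^{20}\,r^2$ |

Section 2 fixes notation and Section 3 states the results. Section 4 covers related work and Section 5 discusses what remains open. The proofs are in Appendix A.

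## 2 Preliminaries

Let $\mathcal X$ be a separable metric space with $m\in\{2,3,\dots,\infty\}$ points. Let $k$ be a positive definite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_k$. The mean embedding of a distribution $P$ is $\mu_P=\mathbb E_{X\sim P}[k(X,\cdot)]$, and $\operatorname{MMD}(P,Q)=\|\mu_P-\mu_Q\|$ (Gretton et al., 2012). We make one assumption throughout.

**Assumption 1.** *The kernel is continuous, satisfies $k(x,x)\le1$, and is characteristic, meaning that $P\mapsto\mu_P$ is injective.*

### 2.1 Credal Sets and Credal Discrepancies

Write $\mathfrak C_r$ for the family of convex hulls of at most $r$ distributions on $\mathcal X$. Following Chau et al. (2024), set

$$\operatorname{Inc}(\mathcal C_X,\mathcal C_Y)=\max_{P\in\mathcal C_X}\min_{Q\in\mathcal C_Y}\operatorname{MMD}(P,Q),\qquad \operatorname{Int}(\mathcal C_X,\mathcal C_Y)=\min_{P\in\mathcal C_X}\min_{Q\in\mathcal C_Y}\operatorname{MMD}(P,Q),$$

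$$\operatorname{Eq}(\mathcal C_X,\mathcal C_Y)=\max\{\operatorname{Inc}(\mathcal C_X,\mathcal C_Y),\operatorname{Inc}(\mathcal C_Y,\mathcal C_X)\}.$$

Their four null hypotheses are *equality* ($\operatorname{Eq}=0$), *inclusion* ($\operatorname{Inc}=0$), *specification* (inclusion of a singleton) and *plausibility* ($\operatorname{Int}=0$).

Since $P\mapsto\mu_P$ is affine and injective, we identify $\mathcal C\in\mathfrak C_r$ with the polytope $A=\{\mu_P:P\in\mathcal C\}$, which has at most $r$ vertices. Then $\operatorname{Eq}$ is the Hausdorff distance in $\mathcal H_k$.

### 2.2 Distortion

A map $\Psi$ from $\mathfrak C_r$ to a Hilbert space has *distortion at most $D$* if, after multiplying it by a constant,

$$\operatorname{Eq}(\mathcal C,\mathcal C')\le\|\Psi(\mathcal C)-\Psi(\mathcal C')\|\le D\operatorname{Eq}(\mathcal C,\mathcal C')\qquad\text{for all }\mathcal C,\mathcal C'\in\mathfrak C_r .$$

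The infimum of such $D$ over all maps is $D_r$.

## 3 Credal Kernel Embeddings

### 3.1 Fundamental Concepts

**Random gambles.** Let $W$ be an isonormal process on $\mathcal H_k$, that is, a centred Gaussian process with $\mathbb E[W(x)W(y)]=\langle x,y\rangle$. We realise it on $\Omega=\mathbb R^{\mathbb N}$ with the standard Gaussian product measure. For $A=\operatorname{conv}\{v_1,\dots,v_r\}$ and $x\in A$, put

$$h_A=\max_iW(v_i),\qquad g^A_x=h_A-W(x)\ge0 .$$

When $\mathcal X$ is finite, $W(\mu_P)$ is the $P$-expectation of a random function, or gamble, drawn from $\mathrm{GP}(0,k)$. Then $h_A$ is its upper expectation, and $g_x^A$ is the *regret* of using $x$ in place of the best source.

**Rare extreme points.** The map $A\mapsto h_A\in L^2(\Omega)$ is the obvious candidate embedding. However, it barely sees an extreme point that attains the maximum for only a few gambles. We therefore give these gambles more weight. Let $Q_x$ be the quantile function of $g_x^A$. For $j=0,1,2,\dots$ define

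$$t_j^A(x)=2^j\int_0^{2^{-j}}Q_x(s)\,ds,\qquad b_j^A=\min_i\big\{g^A_{v_i}+t^A_j(v_i)\big\}.$$

Thus $t_j^A(x)$ is the mean regret of $x$ over its most favourable fraction $2^{-j}$ of gambles. The variable $b_j^A$ vanishes on gambles won by a source whose winning probability is at least $2^{-j}$.

**The embedding.** For $b>0$ and $h\in\mathbb R$, let $\Gamma(b,h)\in L^2(\mathbb R)$ be the tent function $s\mapsto b^{-1/2}(b-|s-h|)_+$, and let $\Gamma(0,h)=0$. The *credal kernel embedding* is

$$\Phi(A)=\Big(h_A,\ \big(2^{j/2}\,\Gamma(b_j^A,h_A)\big)_{j\ge0}\Big)\ \in\ \mathbb H:=L^2(\Omega)\oplus\bigoplus_{j\ge0}L^2(\Omega\times\mathbb R).$$

It has no parameter other than $k$.

**Proposition 1.** *The vector $\Phi(\mathcal C)$ depends only on the credal set $\mathcal C$, and not on the list that generates it. It has finitely many nonzero components. Moreover, $\langle\Phi(\{P\}),\Phi(\{Q\})\rangle=\langle\mu_P,\mu_Q\rangle$.*

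### 3.2 Distortion of the Embedding

**Theorem 2.** *Let $r\ge1$ and $d=\min\{2r,m\}$. For all $\mathcal C_X,\mathcal C_Y\in\mathfrak C_r$,*

$$\frac{\operatorname{Eq}(\mathcal C_X,\mathcal C_Y)}{2^{15}\sqrt{rd}}\ \le\ \|\Phi(\mathcal C_X)-\Phi(\mathcal C_Y)\|\ \le\ 15\sqrt{rd}\,\operatorname{Eq}(\mathcal C_X,\mathcal C_Y).$$

*In particular, $D_r\le2^{19}rd$.*

The sources may be redundant, linearly dependent or arbitrarily close together.

The upper bound rests on a count. An extreme point that wins with probability $p$ is amplified only at levels with $2^j<1/p$. It therefore receives total weight less than $2$, however small $p$ is.

For the lower bound, we start at the extreme point farthest from the other set and move towards points that are nearly optimal for more and more gambles. Any distance lost in a step is recorded by the corresponding component of $\Phi$. Any distance left at the end is recorded by $h_A$.

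### 3.3 Limits of Credal Embeddings

**Theorem 3.** *If $m\ge3$, then $D_r\ge r-2$. More generally, let $r\ge3$ and $p>0$. If a map $\Psi$ from $\mathfrak C_r$ to a Hilbert space satisfies*

$$\operatorname{Eq}(\mathcal C,\mathcal C')^p\le\|\Psi(\mathcal C)-\Psi(\mathcal C')\|\le D\operatorname{Eq}(\mathcal C,\mathcal C')^p$$

*for all $\mathcal C,\mathcal C'$, then $D\ge(r-2)^p$.*

So on every finite sample space with $m\ge3$, the single map $\Phi$ has optimal order of distortion for all $r$ simultaneously.

The proof uses thin polygons made of $r-2$ small bumps. If the bumps of two polygons alternate, their effects cancel. If all bumps of one polygon precede those of the other, their effects add up. In a suitable limit, Hilbert distances cannot tell these two arrangements apart.

The next result shows that two inconvenient features of $\Phi$ cannot be removed.

**Proposition 4.** *Let $m\ge3$.*

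1. *No map from $\mathfrak C_3$ to a finite-dimensional Hilbert space has finite distortion.*
2. *No map $\Psi$ of finite distortion on $\mathfrak C_4$ satisfies $\Psi(\frac12\mathcal C+\frac12\mathcal C')=\frac12\Psi(\mathcal C)+\frac12\Psi(\mathcal C')$ for all $\mathcal C,\mathcal C'\in\mathfrak C_2$.*

Here $\frac12\mathcal C+\frac12\mathcal C'=\{\frac12P+\frac12P':P\in\mathcal C,P'\in\mathcal C'\}$. Part 2 rules out every embedding that is linear in upper expectations, including $A\mapsto h_A$.

### 3.4 Credal Equality Testing with Few Bits

Suppose that two sites hold credal samples for $\mathcal C_X$ and $\mathcal C_Y$. Each site has at most $r$ sources and $n$ i.i.d. observations per source. The sites share randomness that is independent of the data, and each sends one message to a referee.

> **Algorithm 1** (equality test at level $\alpha\in(0,1)$).
> Set $d=\min\{2r,m\}$, $L=\lceil3\log(2/\alpha)\rceil$, $\xi=\big(1+\sqrt{2\log(4r/\alpha)}\big)/\sqrt n$ and $\omega=60L\sqrt{rd}\,\xi/\alpha$.
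>
> 1. The sites share independent isonormal processes $Z_1,\dots,Z_L$ on $\mathbb H$ and independent $U_1,\dots,U_L\sim\mathrm{Unif}[0,1]$.
> 2. Each site forms the convex hull $\widehat{\mathcal C}$ of its empirical distributions.
> 3. It sends the $L$ bits $\lfloor Z_i(\Phi(\widehat{\mathcal C}))/\omega+U_i\rfloor\bmod 2$.
> 4. The referee rejects if the two messages differ.

**Theorem 5.**

1. *For every $n$, Algorithm 1 has Type I error at most $\alpha$. Its Type II error is at most $\alpha$ whenever $\operatorname{Eq}(\mathcal C_X,\mathcal C_Y)\ge C_\alpha\,rd\sqrt{\log(2r)/n}$, where $C_\alpha$ depends only on $\alpha$.*
2. *Fix $r\ge2$ and $C>0$. In the same model, any specification, inclusion or plausibility test with both errors at most $1/3$ at separation $C/\sqrt n$ needs $\Omega(\log n)$ bits. Separation is measured by $\operatorname{Inc}$ for the first two hypotheses and by $\operatorname{Int}$ for the third.*

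The message length in part 1 does not depend on $n$, $r$ or $\mathcal X$. Chau et al. (2024) test equality by testing two inclusions. Part 2 shows that this reduction passes through a strictly harder problem when communication is limited.

## 4 Related Work

Chau et al. (2024) represent a credal set by the mean embeddings of its extreme points. Chau et al. (2025) extend integral probability metrics, including kernel metrics, to capacities through Choquet integrals. Their distances are suprema over test functions, whereas we seek a Hilbertian one.

Convex sets under the Hausdorff distance embed isometrically in a Banach space (Rådström, 1952), for instance through support functions with the supremum norm. The closest Hilbert space result that we know is due to Vitale (1985). For sets of bounded diameter in $\mathbb R^d$, the $L^2$ distance between support functions is at least a constant times the Hausdorff distance raised to the power $(d+1)/2$. For polytopes, Theorem 2 achieves exponent one in any dimension, and Proposition 4 shows that this requires a nonlinear map.

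Bi-Lipschitz embeddings are known for unordered tuples (Almgren, 2000), subsets of the line of bounded cardinality (Kovalev, 2015), and persistence diagrams with boundedly many points (Bate and García Pulido, 2022). Zava (2025) studies related questions for the Gromov–Hausdorff distance. These results do not transfer to convex hulls, because the vertex set is not a continuous function of the hull. We know of no earlier proof that the distortion is finite, even for triangles in the plane.

Three of our tools are borrowed. The iterated-limit argument for Theorem 3 is the interlacing argument of Kalton (2007), and our contribution there is to find his configurations among polygons. Tent features are familiar from persistence landscapes (Bubenik, 2015). The bits in Algorithm 1 are the random quantisers of Datar et al. (2004) and Boufounos (2012).

## 5 Discussion

The inner product $\langle\Phi(\mathcal C),\Phi(\mathcal C')\rangle$ is a positive definite kernel on credal sets. It agrees with the usual one on precise distributions, and its distance is comparable to $\operatorname{Eq}$ at every scale. The proofs also give a statement in convex geometry. For fixed $d\ge2$, polytopes in $\mathbb R^d$ with at most $r$ vertices, under the Hausdorff distance, have Hilbert distortion $\Theta(r)$.

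**Future work.** On infinite sample spaces we have not determined the order of $D_r$, which lies between $r$ and $r^2$. Our constants are far from practical. We also give no efficient algorithm for evaluating $\Phi$, which involves Gaussian integrals over narrow cones. For a finite collection of credal sets, a Gram matrix of least distortion can instead be found by semidefinite programming (Linial et al., 1995). Theorem 2 bounds its distortion independently of the size of the collection.

## Appendix A: Proofs

Two polytopes $A,B$ from $\mathfrak C_r$ span a subspace of dimension at most $\min\{2r,m\}$. The bounds in Theorem 2 only weaken as $d$ grows. In A.1 and A.2 we may therefore let $d$ be the dimension of this subspace and identify it with $\mathbb R^d$. The case $d=0$ is trivial.

On this subspace, $W(x)=\langle u,x\rangle$ almost surely, where $u$ has the standard Gaussian law $\gamma$. Hence

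$$h_A(u)=\max_{x\in A}\langle u,x\rangle,\qquad g_x^A(u)=h_A(u)-\langle u,x\rangle .$$

Both functions are positively homogeneous and subadditive in $u$. A missing superscript always refers to $A$.

### A.1 Proof for Proposition 1

**Lemma 6.** *For $x\in A$,*

$$t_j(x)=\min\{\mathbb E[g_x\mid S]:\gamma(S)\ge2^{-j}\}.$$

*The minimum is attained by a set $S$ with $\mathbb E[\,|u|^2\mid S]\le d$.*

*Proof.* If $\gamma(S)=p\ge2^{-j}$, then $\mathbb E[g_x\mid S]\ge p^{-1}\int_0^pQ_x\ge t_j(x)$.

If $\gamma(g_x=0)\ge2^{-j}$, equality holds for $S=\{g_x=0\}$. Otherwise, note that for $c>0$ the set $\{g_x=c\}$ meets each ray from the origin at most once, so it is null. Hence some $c\in(0,\infty]$ has $\gamma(g_x\le c)=2^{-j}$, and equality holds for $S=\{g_x\le c\}$.

In both cases $S$ meets every ray in an initial segment. Since $|u|$ is independent of $u/|u|$, conditioning on $S$ cannot increase the mean of $|u|^2$. ∎

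**Lemma 7.** *If $A$ has at most $r$ vertices, then*

$$\sum_{j\ge0}2^j\gamma(b_j>0)\le2r,\qquad \sum_{j\ge0}2^j\,\mathbb E\big[|u|^2\mathbf 1\{b_j>0\}\big]\le2rd .$$

*For all large $j$, we have $t_j(v)=0$ at every vertex $v$, and $b_j\equiv0$.*

*Proof.* Every generating list contains the vertices. Their normal cones $N_v=\{g_v=0\}$ have nonempty interior and cover $\mathbb R^d$. If $2^j\gamma(N_v)\ge1$, then $t_j(v)=0$, so $b_j=0$ on $N_v$. Over the remaining $j$, the numbers $2^j\gamma(N_v)$ sum to less than $2$. Summing over $v$ gives the first bound. The second follows in the same way, because $\mathbb E[\,|u|^2\mid N_v]=d$ for a cone. ∎

*Proof of Proposition 1.* By Lemma 6, $t_j$ is a minimum of affine functions of $x$, so it is concave on $A$. The concave function $x\mapsto g_x(u)+t_j(x)$ has the same minimum over $A$ as over any generating list. Therefore

$$b_j^A(u)=\min_{x\in A}\{g^A_x(u)+t^A_j(x)\},\tag{1}$$

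which depends only on $A$. Each component of $\Phi(A)$ is square integrable, because $\|\Gamma(b,h)\|=\sqrt{2/3}\,b$. By Lemma 7, only finitely many components are nonzero. For a singleton every $b_j$ vanishes, so $\Phi(\{P\})=(W(\mu_P),0,0,\dots)$. ∎

### A.2 Proofs for Theorem 2

**Lemma 8.** *For $b,b'\ge0$ and $h,h'\in\mathbb R$,*

$$\tfrac14\min\{b,|h-h'|\}\ \le\ \|\Gamma(b,h)-\Gamma(b',h')\|\ \le\ \sqrt2\,\big(|b-b'|+|h-h'|\big).$$

*Proof.* For $b>0$, the partial derivatives of $\Gamma(b,h)(s)$ in $b$ and in $h$ are bounded in absolute value by $b^{-1/2}\mathbf 1\{|s-h|\le b\}$. This function of $s$ has norm $\sqrt2$. Minkowski's integral inequality gives the upper bound, which extends to $b=0$ or $b'=0$ by continuity.

Let $\zeta=\|\Gamma(b,h)-\Gamma(b',h')\|$. Comparing norms gives $\zeta\ge\sqrt{2/3}\,|b-b'|$. Hence

$$\|\Gamma(b,h)-\Gamma(b,h')\|\le\zeta+\sqrt2\,|b-b'|\le(1+\sqrt3)\,\zeta .$$

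To bound the left side from below, we may assume that $b>0$ and $c=h'-h>0$. For $z\in[0,b]$, at each of the points $h-b+z$ and $h'+b-z$ the two tents differ by

$$b^{-1/2}\min\{z,c\}\ge b^{-3/2}z\min\{b,c\}.$$

Integrating the square gives $\|\Gamma(b,h)-\Gamma(b,h')\|\ge\sqrt{2/3}\min\{b,c\}$. Finally, $\sqrt{2/3}/(1+\sqrt3)>1/4$. ∎

The next lemma is the main step. Its constant does not depend on the number of vertices.

**Lemma 9.** *Let $A,B\subset\mathbb R^d$ be polytopes, and let $F=|h_A-h_B|$. Put $b^A_{-1}\equiv\infty$ and*

$$I_j=2^j\,\mathbb E\min\{b_j^A,F\},\qquad I=\sum_{j\ge-1}I_j .$$

*Then $\max_{x\in A}\operatorname{dist}(x,B)\le2^{12}\sqrt d\,I$.*

*Proof.* Write $\delta(x)=\operatorname{dist}(x,B)$, $\varepsilon=\max_A\delta$ and $\tau=1/(8\sqrt d)$. Suppose for a contradiction that

$$I<\tau\varepsilon/512.\tag{2}$$

For $j\ge0$, let

$$G_j=\max\{\delta(v)-4t_j(v)/\tau:\ v\text{ a vertex of }A\}.$$

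Since $\delta$ is convex, Lemma 7 gives $G_j=\varepsilon$ for all large $j$. We prove the following claim.

> If $j\ge0$ and $G_j\ge7\varepsilon/8$, then $j\ge1$ and $G_{j-1}\ge G_j-64I_{j-1}/\tau$.

By (2), these decrements sum to less than $\varepsilon/8$. Downward induction then gives $G_0\ge7\varepsilon/8$, which contradicts the claim at $j=0$.

To prove the claim, let $v$ attain $G_j$ and write $t=t_j(v)$. Then

$$(\varepsilon-\delta(v))+4t/\tau\le\varepsilon/8,\tag{3}$$

and both terms on the left are nonnegative. In particular, $\delta(v)\ge7\varepsilon/8>0$. Let $e$ be the unit vector pointing to $v$ from its nearest point in $B$. Then $\langle e,v\rangle-h_B(e)=\delta(v)$. Since $h_A(e)-h_B(e)\le\varepsilon$, we also have $g_v(e)\le\varepsilon-\delta(v)$.

**Step 1: a random direction.** Let $S$ be the set from Lemma 6 for $t_j(v)$, and let

$$S'=\{u\in S:\ g_v(u)\le4t,\ |u|\le2\sqrt d\}.$$

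Two applications of Markov's inequality give $\gamma(S')\ge\gamma(S)/2\ge2^{-j-1}$. Draw $u\sim\gamma(\cdot\mid S')$ and $\theta\sim\mathrm{Unif}[\tau,2\tau]$ independently, and set $w=u+\theta e$.

Given $\theta$, the density of $w$ with respect to $\gamma$ vanishes outside $S'+\theta e$. At the point $u+\theta e$ with $u\in S'$, it equals

$$\frac{\exp(\theta\langle u,e\rangle+\theta^2/2)}{\gamma(S')}\le2^{j+1}\exp\Big(\frac12+\frac1{32}\Big)\le2^{j+2}.$$

Consequently,

$$\mathbb E\min\{b_{j-1}(w),F(w)\}\le8I_{j-1}.\tag{4}$$

**Step 2: $F(w)$ is often large.** Subadditivity and (3) give

$$0\le g_v(w)\le4t+2\tau(\varepsilon-\delta(v))\le\tau\varepsilon/4 .$$

Fix $u$ and let $\varphi(\theta)=\langle w,v\rangle-h_B(w)$, so that $F(w)=|g_v(w)+\varphi(\theta)|$. If $F(w)<\tau\varepsilon/32$, then $\varphi(\theta)$ lies in $(-9\tau\varepsilon/32,\ \tau\varepsilon/32)$, an interval of length $5\tau\varepsilon/16$.

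For $\theta'>\theta$, subadditivity of $h_B$ gives

$$\varphi(\theta')-\varphi(\theta)\ge(\theta'-\theta)\,\delta(v)\ge\tfrac78\varepsilon\,(\theta'-\theta).$$

So the values of $\theta$ with $F(w)<\tau\varepsilon/32$ lie in an interval of length at most $5\tau/14$. Hence $F(w)\ge\tau\varepsilon/32$ with probability at least $1/2$.

**Step 3: moving to the next level.** By (4) and Step 2, some outcome $(u,\theta)$ satisfies both

$$F(w)\ge\tau\varepsilon/32\qquad\text{and}\qquad\min\{b_{j-1}(w),F(w)\}\le16I_{j-1}.$$

By (2), $16I_{j-1}<\tau\varepsilon/32$, so $b_{j-1}(w)\le16I_{j-1}$. This forces $j\ge1$. It also provides a vertex $y$ of $A$ with

$$g_y(w)+t_{j-1}(y)\le16I_{j-1}.$$

Now

$$\theta\langle e,v-y\rangle=\langle w,v-y\rangle+\langle u,y-v\rangle\le g_y(w)+g_v(u)\le g_y(w)+4t .$$

Since $\theta\ge\tau$,

$$\delta(y)\ge\langle e,y\rangle-h_B(e)\ge\delta(v)-\frac{g_y(w)+4t}\tau=G_j-\frac{g_y(w)}\tau .$$

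Therefore

$$G_{j-1}\ge G_j-\frac{g_y(w)+4t_{j-1}(y)}{\tau}\ge G_j-\frac{64I_{j-1}}{\tau}.$$

This proves the claim. ∎

*Proof of Theorem 2.* Let $\varepsilon$ be the Hausdorff distance between $A$ and $B$.

**Upper bound.** We have $|h_A-h_B|\le\varepsilon|u|$. Given $x\in A$, choose $x'\in B$ with $|x-x'|\le\varepsilon$. Then $g^B_{x'}\le g_x^A+2\varepsilon|u|$. Averaging over the set from Lemma 6 for $t_j^A(x)$ gives $t_j^B(x')\le t_j^A(x)+2\varepsilon\sqrt d$. By (1) and symmetry,

$$|b_j^A-b_j^B|\le2\varepsilon(|u|+\sqrt d).$$

Lemma 8 now gives

$$\|\Gamma(b_j^A,h_A)-\Gamma(b_j^B,h_B)\|^2\le2\varepsilon^2(3|u|+2\sqrt d)^2\le\varepsilon^2(30|u|^2+20d).$$

The left side vanishes unless $b_j^A>0$ or $b_j^B>0$. Applying Lemma 7 to both polytopes,

$$\|\Phi(A)-\Phi(B)\|^2\le d\varepsilon^2+200\,rd\,\varepsilon^2\le225\,rd\,\varepsilon^2 .$$

**Lower bound.** Exchanging $A$ and $B$ if necessary, assume that $\varepsilon=\max_{x\in A}\operatorname{dist}(x,B)$. Define $R_0,R_1\ge0$ by

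$$R_0^2=\mathbb EF^2,\qquad R_1^2=\sum_{j\ge0}2^j\,\mathbb E\big[\min\{b_j^A,F\}^2\big].$$

By Lemma 8, $\|\Phi(A)-\Phi(B)\|^2\ge R_0^2+R_1^2/16$. Lemma 7 and the Cauchy–Schwarz inequality give

$$I\le\tfrac12R_0+\sqrt{2r}\,R_1\le\sqrt{\tfrac14+32r}\;\|\Phi(A)-\Phi(B)\|\le6\sqrt r\,\|\Phi(A)-\Phi(B)\| .$$

Lemma 9 then yields $\varepsilon\le2^{15}\sqrt{rd}\,\|\Phi(A)-\Phi(B)\|$. ∎

### A.3 Proof for Theorem 3

Since $k$ is characteristic, the mean embeddings of three distinct point masses form a nondegenerate triangle. A similarity maps any bounded planar region into this triangle. Similarities preserve ratios of distances and mixtures, so here and in A.4 we may work with polygons in a bounded part of $\mathbb R^2$. The first assertion is trivial for $r\le2$, so let $q=r-2\ge1$.

**The polygons.** For $i\ge1$, let $\Lambda_i(x)=\min\{ix,1-x\}$ on $[0,1]$. Then $0\le\Lambda_1\le\Lambda_2\le\dots\le1$. For strictly increasing $q$-tuples $a,b$ of positive integers, define

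$$f_a=\sum_{i=1}^q\Lambda_{a_i},\qquad\rho(a,b)=\|f_a-f_b\|_\infty\le q .$$

We use two properties of $\rho$.

- **(i)** If $a_1<b_1<a_2<\dots<a_q<b_q$, then $0\le f_b-f_a\le\Lambda_{b_q}-\Lambda_{a_1}\le1$ by telescoping. Hence $\rho(a,b)\le1$.
- **(ii)** If $a$ is fixed and $b_1\to\infty$, then $\rho(a,b)\to q$. Indeed, $f_b(x)\to q(1-x)$ for each $x>0$, while $f_a(x)\to0$ as $x\to0$.

Each $f_a$ is concave and piecewise linear, has $q$ kinks, and vanishes at $0$ and $1$. For $0<\eta\le1$, the set

$$A_a^\eta=\{(x,y):0\le x\le1,\ 0\le y\le\eta f_a(x)\}$$

is therefore a convex polygon in $[0,1]\times[0,q]$ with $r$ vertices. If $K$ bounds the Lipschitz constants of $f_a$ and $f_b$, then

$$\frac{\eta\,\rho(a,b)}{1+\eta K}\le\operatorname{Eq}(A_a^\eta,A_b^\eta)\le\eta\,\rho(a,b).\tag{5}$$

Vertical moves give the upper bound. For the lower bound, suppose without loss of generality that $f_a(x)-f_b(x)=\rho(a,b)$. Every $(x',y')\in A_b^\eta$ then satisfies $\eta\rho(a,b)\le|\eta f_a(x)-y'|+\eta K|x-x'|$.

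**Passing to the limit.** Let $\Psi$ be as in the theorem, and fix a tuple $a^0$. The vectors $\eta^{-p}\big(\Psi(A_a^\eta)-\Psi(A_{a^0}^\eta)\big)$ have norm at most $Dq^p$. By a diagonal argument, all their inner products converge along some sequence $\eta\to0$. The limit is a positive semidefinite kernel on the tuples. By (5), it is realised by a bounded family of vectors $\psi(a)$ in a Hilbert space with

$$\rho(a,b)^p\le\|\psi(a)-\psi(b)\|\le D\rho(a,b)^p .$$

**Exchanging limits.** Take all limits along a fixed free ultrafilter on $\mathbb N$, using the weak topology for vectors. Set

$$z=\lim_{a_1}\cdots\lim_{a_q}\psi(a),\qquad M=\lim_{a_1}\cdots\lim_{a_q}\|\psi(a)\|^2 .$$

Consider the iterated limit of $\|\psi(a)-\psi(b)\|^2$ over all $2q$ indices, in any order that preserves the order within $a$ and within $b$. Each single limit acts on only one argument of $\langle\psi(a),\psi(b)\rangle$, and the inner product is weakly continuous in each argument. The iterated limit therefore always equals $2M-2\|z\|^2$.

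In the order $a_1,b_1,\dots,a_q,b_q$, only tuples as in (i) matter, so this value is at most $D^2$. In the order $a_1,\dots,a_q,b_1,\dots,b_q$, it is at least $q^{2p}$ by (ii). Hence $D\ge q^p$. ∎

### A.4 Proof for Proposition 4

**Part 1.** Take $q=1$ in A.3 and restrict to indices that are powers of $3$. For two such indices $a<b$, evaluating at $x=1/(b+1)$ gives

$$1\ge\rho(a,b)\ge\frac{b-a}{b+1}\ge\frac12 .$$

By (5), for every $N$ there are $N$ triangles whose mutual distances agree within a factor of $3$. If they embed in $\mathbb R^s$ with distortion $D$, comparing volumes gives $N\le(1+6D)^s$. This fails for large $N$.

**Part 2.** Let $e_\theta=(\cos\theta,\sin\theta)$, and let $J_\theta$ be the segment $[-e_\theta,e_\theta]$. The curve $z(\theta)=\Psi(J_\theta)$ is Lipschitz with values in a Hilbert space, so it is differentiable at some $\theta$.

The rhombus $R_\eta=\frac12J_{\theta+\eta}+\frac12J_{\theta-\eta}$ contains the point $\frac12(e_{\theta+\eta}-e_{\theta-\eta})$. For small $\eta>0$, this point lies at distance $\sin\eta$ from $J_\theta$. On the other hand,

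$$\Psi(R_\eta)-\Psi(J_\theta)=\tfrac12z(\theta+\eta)+\tfrac12z(\theta-\eta)-z(\theta)=o(\eta).$$

So the distortion is infinite. ∎

### A.5 Proof for Theorem 5

**Part 1.** We use Tolstikhin et al. (2017, Proposition A.1). Under Assumption 1, the empirical mean embedding of $n$ i.i.d. observations lies within $\big(1+\sqrt{2\log(1/\beta)}\big)/\sqrt n$ of the true one with probability at least $1-\beta$.

Take $\beta=\alpha/(4r)$. With probability at least $1-\alpha/2$, every source at both sites is estimated within $\xi$. On this event,

$$\big|\operatorname{Eq}(\widehat{\mathcal C}_X,\widehat{\mathcal C}_Y)-\operatorname{Eq}(\mathcal C_X,\mathcal C_Y)\big|\le2\xi .\tag{6}$$

Let $T=\|\Phi(\widehat{\mathcal C}_X)-\Phi(\widehat{\mathcal C}_Y)\|$. For real $x,y$ and uniform $U$, the integers $\lfloor x+U\rfloor$ and $\lfloor y+U\rfloor$ have different parity with probability $\operatorname{dist}(x-y,2\mathbb Z)$. Given the data, the $L$ pairs of bits therefore disagree independently, each with probability $\chi(T/\omega)$. Here, for $Z\sim N(0,1)$, the Fourier series of the triangular wave gives

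$$\chi(s)=\mathbb E\operatorname{dist}(sZ,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{l=1,3,5,\dots}\frac{e^{-\pi^2l^2s^2/2}}{l^2}.$$

The first expression shows that $\chi(s)\le s$. The second shows that $\chi(s)\ge\frac12(1-e^{-\pi^2/2})\ge\frac13$ for $s\ge1$.

Under equality, (6) and Theorem 2 give $T\le30\sqrt{rd}\,\xi=\alpha\omega/(2L)$. The rejection probability is then at most $\alpha/2+L\cdot\alpha/(2L)=\alpha$.

Suppose instead that $\operatorname{Eq}(\mathcal C_X,\mathcal C_Y)\ge2\xi+2^{15}\sqrt{rd}\,\omega$. Then (6) and Theorem 2 give $T\ge\omega$, so the acceptance probability is at most $\alpha/2+(2/3)^L\le\alpha$. This separation threshold is at most $C_\alpha\,rd\sqrt{\log(2r)/n}$.

**Part 2.** We use the one-way complexity of Greater-Than (Miltersen et al., 1998). Suppose that one player holds $i\in\{1,\dots,N\}$ and sends one message to a player who holds $j\in\{1,\dots,N\}$. Deciding whether $i\le j$ with error at most $1/3$ needs $\Omega(\log N)$ bits, even with shared randomness.

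Fix distinct points $x_0,x_1\in\mathcal X$. Let $P_s$ put mass $s$ on $x_1$ and mass $1-s$ on $x_0$. Then $\operatorname{MMD}(P_s,P_t)=\kappa|s-t|$ for some $\kappa>0$. Put $N=\lfloor\kappa\sqrt n/C\rfloor$ and

$$\mathcal C_X=\{P_{i/N}\},\qquad\mathcal C_Y=\operatorname{conv}\{P_0,P_{j/N}\}.$$

If $i\le j$, all three null hypotheses hold. If $i>j$, then $\operatorname{Inc}=\operatorname{Int}\ge\kappa/N\ge C/\sqrt n$.

Each player can simulate one site, and the second player can also act as the referee. Any of the three tests therefore solves Greater-Than, so the first site must send $\Omega(\log N)=\Omega(\log n)$ bits. ∎
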